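\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\mf}{\mathbf}
\newcommand{\dw}{\underline{\tau}}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Error Bound for\\ Event-Triggered Consensus of Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor network can track the average of its measurements even if each node
transmits only when its estimate has moved by a threshold. Perez-Salesa,
Aldana-Lopez and Sagues proposed such a scheme and gave a tunable bound on its
error, for connected undirected graphs and under a bound on the disagreement
between the signals. In this work, we give a shorter proof. We compare the
scheme with its continuously communicating version and bound the difference by
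one scalar inequality, taken at the node where the difference is largest. This
recovers the bound under the hypotheses used in the original proof, which
treats the thresholds as never exceeded. The same inequality covers an enforced
minimum inter-event time, provided that the average signal has bounded
oscillation over that time. Examples show that the statement as originally
printed needs a change of sign in its assumption, a restriction on the average
signal and a qualification of its tuning rule.
\end{abstract}

\section{Introduction}

A Kalman filter for a sensor network depends on the sensors only through
averages of their information vectors and matrices. Each node can therefore run
its own filter once a consensus algorithm supplies these averages
\citep{Olfati2005,Ren2018}. Since the measurements vary in time, this calls for
dynamic average consensus \citep{Freeman2006,Kia2019}.

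Continuous exchange of estimates is expensive, and event-triggered algorithms
replace it by occasional broadcasts \citep{Kia2015}. \citet{Perez2023} use this
idea for continuous-time estimation. Their main result, Proposition~1 of that
paper, states that each node eventually tracks the average measurement within a
bound that the designer can tune.

The usual route to such a bound splits the error into consensus and
disagreement components \citep{Kia2019}. \citet{Perez2023} derive the dynamics
of each component, treat one with a Lyapunov function and the other by
integration, and carry the sampling error through both with singular value
estimates. Their later framework \citep{Perez2026} applies to general
protocols, but takes input-to-state practical stability of the disagreement as
a hypothesis. Both arguments need a bound on the sampling error in advance. The
threshold does not provide one while a node is waiting for its minimum
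inter-event time to elapse.

In view of this, we give a proof that treats tracking and sampling separately.
With continuous communication, the error is read off from one
variation-of-constants formula. The effect of the events is then bounded by one
scalar inequality. There is no Lyapunov function, no pair of projected systems
and no singular value estimate. We obtain the original conclusion under the
hypotheses that the original proof uses. We also obtain a bound when thresholds
are exceeded during the waiting time, if the average signal has bounded
oscillation over that time. Read literally, the printed statement is false, and
Section~\ref{sec:examples} gives a counterexample for each point at which ours
departs from it. For completeness, we also prove the companion result on
information matrices, when every node triggers infinitely often.

The ingredients are classical. The continuously communicating algorithm is the
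proportional estimator of \citet{Freeman2006}, whose tracking property is well
known. Comparing an event-based loop with its continuous counterpart is the
approach of \citet{Lunze2010}; see \citet{Stocker2012} for interconnected
loops. The scalar inequality is the standard maximum argument for diagonally
dominant matrices \citep{Varah1975}, and \citet{Moreau2004} showed that
consensus tolerates delays confined to the neighbors' terms. Our contribution
is to combine these ideas into a short proof that includes the waiting time.

\subsection{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the
Frobenius norm of a matrix. We write $\mf{I}$ for the identity matrix and
$\mf{1}$ for the vector of ones.

\section{Problem Statement}

Let $\mathcal{G}$ be a connected undirected graph on
$\mathcal{V}=\{1,\dots,N\}$, $N\geq2$, with adjacency matrix
$\mf{A}_{\mathcal{G}}$ and Laplacian $\mf{Q}_{\mathcal{G}}$. Node $i$ has
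neighbor set $\mathcal{N}_i$ and degree $J_i$, and $J:=\max_i J_i$. The matrix
$\mf{Q}_{\mathcal{G}}$ is symmetric, $\mf{Q}_{\mathcal{G}}\mf{1}=\mf{0}$, and
its smallest eigenvalue on $\mf{1}^\perp$ is the algebraic connectivity
$\lambda_2>0$.

Node $i$ holds a locally absolutely continuous signal
$\bm{z}_i:[0,\infty)\to\mathbb{R}^n$ and a constant matrix
$\bm{\mathcal{Z}}_i$. Every node has to estimate
\[
\bar{\mf{z}}(t):=\frac1N\sum_{i=1}^N\bm{z}_i(t),\qquad
\bar{\mf{Z}}:=\frac1N\sum_{i=1}^N\bm{\mathcal{Z}}_i .
\]
In the application, these are the average information vector and matrix that
drive a Kalman--Bucy filter. As in \citet{Perez2023}, the results concern
individual signal paths and do not use the model of the plant.

\section{Consensus under Event-Triggered Communication}

We recall the two algorithms of \citet{Perez2023}.

\subsection{Consensus of Measurements}

Given gains $\kappa_1,\kappa_2>0$ and any $\mf{p}_i(0)$, node $i$ estimates
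$\bar{\mf{z}}$ by $\hat{\mf{z}}_i$, where
\begin{equation}\label{eq:alg}
\dot{\mf{p}}_i(t)=-\kappa_1\mf{p}_i(t)+\kappa_2\sum_{j\in\mathcal{N}_i}
\big(\hat{\mf{z}}_i(t)-\hat{\mf{z}}_j(\tau_t^j)\big),\qquad
\hat{\mf{z}}_i=\bm{z}_i-\mf{p}_i ,
\end{equation}
and $\tau_t^j$ is the latest event of node $j$ in $[0,t]$. For thresholds
$\delta_j>0$ and a waiting time $\dw>0$, the events are $\tau_0^j=0$ and
\begin{equation}\label{eq:trigger}
\tau_{k+1}^j=\inf\big\{t>\tau_k^j+\dw\ :\
\|\hat{\mf{z}}_j(t)-\hat{\mf{z}}_j(\tau_k^j)\|\geq\delta_j\big\}.
\end{equation}
Events do not accumulate and \eqref{eq:alg} is linear between them, so the
solution exists for all $t\geq0$. Put $\delta:=\max_j\delta_j$. By
\eqref{eq:trigger}, a transmitted value in use is always accurate or recent:
\begin{equation}\label{eq:either}
\|\hat{\mf{z}}_j(t)-\hat{\mf{z}}_j(\tau_t^j)\|\leq\delta
\qquad\text{or}\qquad t-\tau_t^j\leq\dw .
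\end{equation}

\subsection{Consensus of Information Matrices}\label{sec:matrices}

The estimates of $\bar{\mf{Z}}$ start from
$\hat{\mf{Z}}_i=\bm{\mathcal{Z}}_i$. At an event of node $i$, all nodes in
$\{i\}\cup\mathcal{N}_i$ replace their estimates by the mean over that set.
Simultaneous events are processed one at a time.

\section{Main Results}

Let $\mf{d}_i:=\bm{z}_i-\bar{\mf{z}}$ and
$\mf{f}_i:=\dot{\mf{d}}_i+\kappa_1\mf{d}_i$, so that $\sum_i\mf{f}_i=\mf{0}$.
By \eqref{eq:alg}, the error
$\mf{e}_i:=\hat{\mf{z}}_i-\bar{\mf{z}}=\mf{d}_i-\mf{p}_i$ obeys
\begin{equation}\label{eq:error}
\dot{\mf{e}}_i(t)=\mf{f}_i(t)-\kappa_1\mf{e}_i(t)-\kappa_2
\sum_{j\in\mathcal{N}_i}\big(\hat{\mf{z}}_i(t)-\hat{\mf{z}}_j(\tau_t^j)\big).
\end{equation}

\begin{assumption}\label{as:L}
For the chosen $\kappa_1$, there is $L$ with $\|\mf{f}_i(t)\|\leq L$ for all
$i$ and almost all $t\geq0$.
\end{assumption}

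This is the bound used in the proof of \citet{Perez2023}. Their assumption is
printed with $\dot{\mf{d}}_i-\kappa_1\mf{d}_i$ in place of $\mf{f}_i$, and
Section~\ref{sec:sign} treats that version. Define
\[
K_0:=\frac{\sqrt N\,L}{\kappa_1+\kappa_2\lambda_2},\qquad
E_0:=\Big(\sum_{i}\|\mf{e}_i(0)\|^2\Big)^{1/2},\qquad
\omega:=\sup_{|t-s|\leq\dw}\|\bar{\mf{z}}(t)-\bar{\mf{z}}(s)\| .
\]

\begin{proposition}\label{prop:main}
Consider \eqref{eq:alg}--\eqref{eq:trigger} on a connected graph under
Assumption~\ref{as:L}, in either of two cases:
\begin{enumerate}
\item[(a)] $\|\hat{\mf{z}}_j(t)-\hat{\mf{z}}_j(\tau_t^j)\|\leq\delta$ for all
$j$ and $t$. Set $\eta:=\delta$.
\item[(b)] $\omega<\infty$. Set $\eta:=\max\{\delta,\,\omega+C\dw\}$, where
$C:=L+(\kappa_1+2\kappa_2J)(E_0+K_0)$.
\end{enumerate}
Then, for all $i\in\mathcal{V}$ and $t\geq0$,
\begin{equation}\label{eq:main}
\|\hat{\mf{z}}_i(t)-\bar{\mf{z}}(t)\|\leq
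E_0e^{-\kappa_1t}+K_0+\frac{\kappa_2}{\kappa_1}J\eta .
\end{equation}
In particular, every $K>K_0+\kappa_2J\eta/\kappa_1$ bounds all the errors from
some time $T$ on.
\end{proposition}

\begin{proof}
Mark with a star the solution of \eqref{eq:alg} with the same initial state and
continuous communication, that is, with $t$ in place of $\tau_t^j$. Let
$\mf{E}$ and $\mf{F}$ be the $N\times n$ matrices with rows $\mf{e}_i^*$ and
$\mf{f}_i$. Then \eqref{eq:error} reads $\dot{\mf{E}}=\mf{F}-\mf{M}\mf{E}$,
with $\mf{M}:=\kappa_1\mf{I}+\kappa_2\mf{Q}_{\mathcal{G}}$. The eigenvalues of
this symmetric matrix are at least $\kappa_1$. On $\mf{1}^\perp$, which
contains the columns of $\mf{F}$, they are at least
$\kappa_1+\kappa_2\lambda_2$. Since $\|\mf{F}\|\leq\sqrt NL$,
\begin{equation}\label{eq:ideal}
\|\mf{e}_i^*(t)\|\leq\Big\|e^{-\mf{M}t}\mf{E}(0)+
\int_0^te^{-\mf{M}(t-s)}\mf{F}(s)\,\mathrm{d}s\Big\|
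\leq E_0e^{-\kappa_1t}+K_0 .
\end{equation}

The difference
$\mf{r}_i:=\hat{\mf{z}}_i-\hat{\mf{z}}_i^*=\mf{p}_i^*-\mf{p}_i$ starts at zero
and, by \eqref{eq:alg}, satisfies
\begin{equation}\label{eq:r}
\dot{\mf{r}}_i(s)=-(\kappa_1+\kappa_2J_i)\,\mf{r}_i(s)+\kappa_2
\sum_{j\in\mathcal{N}_i}\big(\hat{\mf{z}}_j(\tau_s^j)-\hat{\mf{z}}_j^*(s)\big).
\end{equation}
Each summand can be written in two ways:
\[
\mf{r}_j(s)+\big[\hat{\mf{z}}_j(\tau_s^j)-\hat{\mf{z}}_j(s)\big]
\;=\;
\mf{r}_j(\tau_s^j)+\big[\hat{\mf{z}}_j^*(\tau_s^j)-\hat{\mf{z}}_j^*(s)\big].
\]
One of the two brackets has norm at most $\eta$. In case (a), it is the first.
In case (b), if the first has norm above $\delta$, then $s-\tau_s^j\leq\dw$ by
\eqref{eq:either}. The second then has norm at most $\omega+C\dw$, because
$\hat{\mf{z}}_j^*=\bar{\mf{z}}+\mf{e}_j^*$ and $\|\dot{\mf{e}}_j^*\|\leq C$ by
\eqref{eq:error} and \eqref{eq:ideal}.

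Let $R$ be the maximum of $\|\mf{r}_j(s)\|$ over $j\in\mathcal{V}$ and
$s\in[0,t]$. On $[0,t]$, each summand in \eqref{eq:r} has norm at most
$R+\eta$. Integrating \eqref{eq:r} at a node $m$ that attains $R$ gives
\begin{equation}\label{eq:key}
R\leq\frac{\kappa_2J_m\,(R+\eta)}{\kappa_1+\kappa_2J_m},
\qquad\text{that is,}\qquad R\leq\frac{\kappa_2}{\kappa_1}J_m\eta .
\end{equation}
As $\mf{e}_i=\mf{e}_i^*+\mf{r}_i$, adding \eqref{eq:ideal} and \eqref{eq:key}
proves \eqref{eq:main}.
\end{proof}

\begin{remark}[Tuning]\label{rem:tuning}
Case (a) is the setting of the original proof, and \eqref{eq:main} gives the
dependence asserted there. For a given $L$, the term $K_0$ tends to zero as
$\kappa_1$ or $\kappa_2$ grows. The last term is proportional to $\delta$ and
inversely proportional to $\kappa_1/\kappa_2$. For given signals, however, $L$
depends on $\kappa_1$. One should therefore fix $\kappa_1$, take $\kappa_2$
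large, and then take $\delta$ small. If $\bar{\mf{z}}$ is uniformly continuous,
a sufficiently small $\dw$ then gives $\eta=\delta$ in case (b). In this way
any $K>0$ is achieved without assuming (a).
\end{remark}

\begin{remark}[No waiting time]
If $\dw=0$, then (a) holds by construction, and any $K>0$ is achieved with no
condition on the oscillation of $\bar{\mf{z}}$. Events cannot have a first
accumulation time $t_*<\infty$. Indeed, \eqref{eq:main} would hold on
$[0,t_*)$, so $\dot{\mf{p}}_j$ would be bounded and $\hat{\mf{z}}_j$ uniformly
continuous there, whereas $\hat{\mf{z}}_j$ moves by $\delta_j$ between
consecutive events of node $j$.
\end{remark}

\begin{remark}[Constants]
The argument also recovers the explicit constants inside the original proof. In
case (a), keep a separate maximum $R_i$ for each node. Integrating \eqref{eq:r}
gives
$(\kappa_1+\kappa_2J_i)R_i\leq\kappa_2\sum_{j\in\mathcal{N}_i}(R_j+\delta)$, or
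$\mf{M}[R_1,\dots,R_N]^\top\leq\kappa_2\delta\,\mf{A}_{\mathcal{G}}\mf{1}$
entrywise. The matrix $\mf{M}^{-1}$ is nonnegative, since
$(\mf{M}\mf{x})_i\leq\kappa_1x_i$ at a smallest entry $x_i$ of any $\mf{x}$.
Write
$\mf{A}_{\mathcal{G}}\mf{1}=\bar J\mf{1}+\mf{H}\mf{A}_{\mathcal{G}}\mf{1}$,
where $\bar J$ is the mean degree and $\mf{H}:=\mf{I}-\mf{1}\mf{1}^\top/N$. For
any bound $L'$ on $\|\mf{F}\|$, we obtain
\[
\limsup_{t\to\infty}\|\mf{e}_i(t)\|\leq
\frac{L'+\kappa_2\delta\,\|\mf{H}\mf{A}_{\mathcal{G}}\mf{1}\|}
{\kappa_1+\kappa_2\lambda_2}+\frac{\kappa_2}{\kappa_1}\bar J\delta .
\]
These two terms are at most the constants $\tilde K$ and $\bar K$ of
\citet{Perez2023}, respectively. This is because
$\|\mf{H}\mf{A}_{\mathcal{G}}\mf{1}\|$ is at most $\sqrt N$ times the largest
singular value of $\mf{H}\mf{A}_{\mathcal{G}}$, and
$\bar J\leq\|\mf{A}_{\mathcal{G}}\mf{1}\|/\sqrt N$.
\end{remark}

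The second result of \citet{Perez2023} is independent of the first. It asserts
convergence of the matrix estimates as events occur, which we take to mean that
no node stops triggering. The proof below is the classical argument for
products of projections in finite dimension \citep{Prager1960,Amemiya1965}.

\begin{proposition}
If $\mathcal{G}$ is connected and every node triggers infinitely often, then
the estimates $\hat{\mf{Z}}_i$ of Section~\ref{sec:matrices} converge to
$\bar{\mf{Z}}$.
\end{proposition}

\begin{proof}
Let $\mf{s}_k\in\mathbb{R}^N$ list one fixed entry of the $N$ estimates after
$k$ updates. An event of node $i$ applies the orthogonal projection $\Pi_i$
onto the vectors that are constant on $\{i\}\cup\mathcal{N}_i$. Thus
$\|\mf{s}_k\|$ is nonincreasing, and there is a cluster point $\mf{s}$, with
$\|\mf{s}\|\leq\|\mf{s}_k\|$ for all $k$.

Suppose that some $\Pi_i$ moves $\mf{s}$, and let $\gamma>0$ be the least value
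of $\|\mf{s}\|-\|\Pi_i\mf{s}\|$ over such $i$. Choose $k$ with
$\|\mf{s}_k-\mf{s}\|<\gamma$. Updates that fix $\mf{s}$ preserve this
inequality. The first later update $\Pi_i$ that moves $\mf{s}$ therefore
produces a vector of norm less than $\|\Pi_i\mf{s}\|+\gamma\leq\|\mf{s}\|$, a
contradiction.

So every $\Pi_i$ fixes $\mf{s}$. Then $\|\mf{s}_k-\mf{s}\|$ is nonincreasing
and $\mf{s}_k\to\mf{s}$. By connectivity, the entries of $\mf{s}$ are equal.
Updates preserve the sum, so their common value is the initial mean.
\end{proof}

\section{Examples}\label{sec:examples}

This section explains why Proposition~\ref{prop:main} is worded differently
from the printed statement. It plays no part in the proof. Take two adjacent
nodes and $n=1$, with $\bar{\mf{z}}(t)\to\infty$. Equation \eqref{eq:error} for
node~2 becomes
\[
g(t):=\kappa_2\big(\bar{\mf{z}}(t)-\bar{\mf{z}}(\tau_t^1)\big)-\mf{f}_2(t)
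=\kappa_2\mf{e}_1(\tau_t^1)-(\kappa_1+\kappa_2)\mf{e}_2(t)-\dot{\mf{e}}_2(t).
\]
Suppose that both errors are bounded by $K$ for $t\geq T$. Then
$\hat{\mf{z}}_1\to\infty$, so node~1 triggers infinitely often. For any two of
its events $b>a\geq T$,
\begin{equation}\label{eq:mean}
\frac1{b-a}\int_a^bg(t)\,\mathrm{d}t\leq(\kappa_1+2\kappa_2)K+\frac{2K}{b-a},
\qquad
\frac1{b-a}\int_a^b(t-\tau_t^1)\,\mathrm{d}t\geq\frac{\dw}{2}.
\end{equation}
The second inequality holds because the events are at least $\dw$ apart. In
each example we let $b\to\infty$.

\subsection{The Sign in the Assumption}\label{sec:sign}
The printed assumption is $\|\dot{\mf{d}}_i-\kappa_1\mf{d}_i\|\leq L_0$. The
signals $\bm{z}_{1,2}=t\pm e^{\kappa_1t}$ satisfy it with $L_0=0$. Here
$g(t)\geq2\kappa_1e^{\kappa_1t}$, so by \eqref{eq:mean} no $K$ exists.

Only such exponential growth causes a difficulty with the sign. On any graph,
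if the printed assumption holds and $e^{-\kappa_1t}\mf{d}_i(t)\to\mf{0}$ for
all $i$, then
\[
\|\mf{d}_i(t)\|=\Big\|\int_t^\infty e^{-\kappa_1(s-t)}
\big(\dot{\mf{d}}_i(s)-\kappa_1\mf{d}_i(s)\big)\,\mathrm{d}s\Big\|
\leq\frac{L_0}{\kappa_1},
\]
and Assumption~\ref{as:L} holds with $L=3L_0$.

\subsection{The Average Signal}
The signals $\bm{z}_1=\bm{z}_2=t^2$ satisfy the assumption with either sign.
Here $g(t)\geq2\kappa_2a\,(t-\tau_t^1)$ on $[a,b]$, so
$(\kappa_1+2\kappa_2)K\geq\kappa_2a\dw$ for arbitrarily large $a$. Again no $K$
exists. For $\dw>0$, some hypothesis such as (a) or (b) is therefore needed.

\subsection{The Tuning Rule}
The signals $\bm{z}_{1,2}=t\pm1$ satisfy the assumption with either sign, as
well as (b). Here $g(t)=\kappa_2(t-\tau_t^1)+\kappa_1$, so for all gains and
thresholds
\[
K\geq\frac{\kappa_1+\kappa_2\dw/2}{\kappa_1+2\kappa_2}\geq\min\{1,\dw/4\}.
\]
Thus $K$ cannot be made arbitrarily small at a fixed $\dw>0$. Nor can this be
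done by letting $\kappa_1/\kappa_2\to\infty$, since the middle expression then
tends to $1$. The order of choices in Remark~\ref{rem:tuning} avoids both
obstructions.

\section{Conclusions}

The error bound of \citet{Perez2023} follows from the classical estimate
\eqref{eq:ideal} for continuous communication and the scalar inequality
\eqref{eq:key}. If the thresholds are never exceeded, events move each estimate
by at most $\kappa_2J\delta/\kappa_1$ from its continuously communicating
counterpart. Under Assumption~\ref{as:L}, the same inequality gives a bounded
error for any waiting time over which the average signal has bounded
oscillation. If that signal is uniformly continuous, the ultimate error can be
made arbitrarily small by choosing the coupling gain, the thresholds and the
waiting time, in that order.

\end{document}
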